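# Poisson Pseudo-Likelihood Can Need $p^{\Theta(1/\log\log p)}$ Samples to Recover a Poisson Square Root Graphical Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples $\ell_1$-regularized Poisson pseudo-likelihood needs to recover the signed graph of a Poisson square root graphical model (PSQR) on $p$ variables. We assume bounded degree, bounded parameters and $n\ge\log p$ independent samples. The known guarantee uses order $\log^5p$ samples, under assumptions on the realized data. We show that no power of $\log p$ suffices in general. If all edges are positive, and polynomially many have covariance exceeding that of the weakest edge by a constant, then with high probability every regularization parameter fails for $n\le p^{c/\log\log p}$. The same holds for mixed signs when interactions are weak relative to this gap.

Under a population recovery condition, which holds for weak edges of comparable size, $p^{C/\log\log p}$ samples suffice. An example of degree one shows that our constant $C$ is optimal. Under the same condition, nonempty graphs with only negative edges have sample complexity $\Theta((\log p/\log\log p)^2)$, and capping the counts at a constant gives $O(\log p)$ for all signs.

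## 1 Introduction

Multivariate counts arise in gene sequencing, text analysis and health records. In each of these settings, some variables excite one another and others inhibit one another. The classical Poisson graphical model permits only inhibition (Besag, 1974; Yang et al., 2015). Poisson square root graphical models (PSQRs; Inouye et al., 2016) permit both, but their conditional distributions have no convenient normalizing constant.

Geng et al. (2018) therefore fit a PSQR through ordinary Poisson regressions on the raw counts. This *Poisson pseudo-likelihood* is the computational basis of their temporal model for adverse drug reactions. Their Theorem 1 states that it recovers the graph from order $\log^5p$ samples, under four assumptions. One of these bounds the Poisson mean at every node of every observed sample. This leaves a question about the model itself: *how many samples does Poisson pseudo-likelihood need when a PSQR has the positive edges that it was designed to allow?*

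Other guarantees for count graphs do not answer it. Yang et al. (2015) analyze node-wise regression under a correctly specified model, with a sample size containing the factor $\log^3p$. Their Poisson instance has only negative edges. Hue and Chiogna (2021) prove consistency of a testing procedure for truncated counts. Gomtsyan et al. (2023) study sign consistency in a single sparse Poisson regression.

The closest negative results concern a different obstruction. Bento and Montanari (2009) and Heinävaara et al. (2016) show that $\ell_1$ methods fail on Ising and Gaussian models that violate incoherence. Our failure occurs even when the graph consists of disjoint edges and the population problem recovers it exactly. Its cause is the largest counts in the data. In this respect it is closer to the example of Lecué and Mendelson (2017), where large entries of a heavy-tailed matrix defeat basis pursuit. Here, however, every count has all exponential moments.

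We make three contributions, all for signed recovery with bounded degree, bounded parameters and $n\ge\log p$.

- **Lower bounds for every regularization parameter.** Suppose that polynomially many positive edges have covariance exceeding that of the weakest edge by a constant. If all edges are positive, or all are weak relative to this gap, then $p^{c/\log\log p}$ samples are necessary (Theorem 1). This exceeds every power of $\log p$. Every model with an edge needs order $(\log p/\log\log p)^2$ samples (Theorem 2).

- **Matching guarantees.** Under a population recovery condition, $p^{C/\log\log p}$ samples suffice. Order $(\log p/\log\log p)^2$ suffices if all edges are negative, and order $\log p$ suffices after capping the counts (Theorem 3). The condition holds on every bounded-degree graph with weak edges of comparable size (Proposition 1).

- **An example with the sharp constant.** On a perfect matching with one weak edge, the constant in the exponent approaches the population slope of a Poisson regression as that edge weakens (Theorem 4). Here the lower bound holds even if signs are ignored.

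## 2 Background

### 2.1 Poisson Square Root Graphical Models

A PSQR with symmetric parameter matrix $\Theta$ is the distribution on $\mathbb N^p$ given by

$$
\mathrm P(x)\propto\exp\Big[\sum_j\theta_{jj}\sqrt{x_j}+\sum_{j<k}\theta_{jk}\sqrt{x_jx_k}-\sum_j\log(x_j!)\Big].
$$

A pair $j\ne k$ is an edge if $\theta_{jk}\neq0$, and $N(j)$ is the set of neighbors of $j$. We write

$$
z_{jk}:=\operatorname{sign}\theta_{jk},\qquad m_j:=\mathbb EX_j,\qquad \sigma_{jk}:=\operatorname{Cov}(X_j,X_k),\qquad M:=\frac{\log p}{\log\log p}.
$$

Thus $p^{c/\log\log p}=e^{cM}$.

We consider a sequence of PSQRs with $p\to\infty$, and $n=n(p)$ independent samples $x_1,\dots,x_n$ from each. The empirical mean is $\mathbb E_n$, and "w.h.p." means with probability tending to one. The following assumption is in force throughout.

**Assumption 1.** *For fixed $d\ge1$ and $w>0$, every degree is at most $d$ and every entry of $\Theta$ lies in $[-w,w]$. Also, $n\ge\log p$.*

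### 2.2 Poisson Pseudo-Likelihood

For a symmetric matrix $B=(b_{jk})$, define

$$
\mu_j(x):=\exp\Big(b_{jj}+\sum_{k\ne j}b_{jk}x_k\Big),\qquad F_n(B):=\sum_j\mathbb E_n[\mu_j-X_j\log\mu_j].
$$

The estimator of Geng et al. (2018) solves

$$
\min_B\ F_n(B)+\lambda\sum_{j<k}|b_{jk}|.\tag{1}
$$

Penalizing both triangles of $B$ only rescales $\lambda$. The *population problem* replaces $F_n$ by $F:=\mathbb EF_n$.

A matrix $B$ is *sign-correct* if $\operatorname{sign}b_{jk}=z_{jk}$ for all $j\ne k$. The estimator *succeeds at $\lambda$* if (1) has a minimizer and all its minimizers are sign-correct. It *fails for every $\lambda$* if no $\lambda\ge0$ gives a sign-correct minimizer. This second event rules out every tuning rule, including one that knows $\Theta$.

## 3 Sample Complexity of Estimation

We state the lower bounds and then the matching guarantees. Proofs are in the Appendix.

### 3.1 Lower Bounds

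Let $\sigma_{\min}$ be the minimum of $|\sigma_{jk}|$ over the edges.

**Theorem 1.** *There is $C_0=C_0(d,w)$ with the following property. Fix $\gamma,\delta>0$. Suppose that at least $p^\gamma$ edges have $\theta_{jk}>0$ and $\sigma_{jk}\ge\sigma_{\min}+\delta$. Suppose also that either*

*(i) all edges are positive, or*

*(ii) all edges have $|\theta_{jk}|\le\varepsilon$, for a fixed $\varepsilon>0$ with $C_0\varepsilon^2\le\delta$.*

*Then there is a constant $c>0$ such that, if*

$$
n\le p^{c/\log\log p},
$$

*w.h.p. the estimator fails for every $\lambda$.*

The mechanism is visible in one sample. At some strong edge $(j,k)$, that sample has $x_k\approx sM$ for a small constant $s$. It also has $x_v\approx M/2$ at some other node $v$. The optimality condition for the pair $(j,v)$ forces the fitted mean $\mu_j$ in this sample to be $O(n/M)$.

This bound makes $b_{jk}$ nearly zero. It also limits the sample's contribution to the gradient at $(j,k)$ to $O(s)$. The penalty must therefore be what holds $b_{jk}$ near zero, and a penalty that large removes the weakest edge.

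A smaller lower bound needs no condition on signs or covariances.

**Theorem 2.** *There is $c_0=c_0(d,w)>0$ such that, if the graph has an edge and $n\le c_0M^2$, w.h.p. the estimator fails for every $\lambda$.*

### 3.2 Sparsistency Guarantee

The Poisson regressions are misspecified, so we center the analysis at a solution of the population problem rather than at $\Theta$. Our second assumption says that this solution recovers the graph with a margin. Let $S$ index the diagonal entries and the edges. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

**Assumption 2.** *There are fixed $\eta,L>0$ such that, for each $p$, some $\lambda$ and some population minimizer $\bar B$ satisfy:*

- *$z_{jk}\bar b_{jk}\ge\eta$ on edges;*
- *$\bar b_{jk}=0$ and $|\nabla_{jk}F(\bar B)|\le\lambda-\eta$ on non-edges;*
- *$\max_{j,k}|\bar b_{jk}|\le L$ and $\|H^{-1}\|_\infty\le L$, where $H:=\nabla^2_{SS}F(\bar B)$.*

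**Theorem 3.** *Under Assumption 2, w.h.p. the estimator succeeds at that $\lambda$ in each of the following cases.*

*(a) $n\ge p^{\kappa/\log\log p}$ for a fixed $\kappa>\sup_p\max_{j\ne k}\bar b_{jk}$.*

*(b) All edges are negative and $n\ge CM^2$.*

*(c) Every count $x_{ij}$ in (1) is replaced by $\min(x_{ij},R)$, and $n\ge C\log p$.*

*Here $C$ and $R$ are suitable constants depending only on $d,w,\eta,L$.*

Capping is a familiar device, both for defining count models (Kaiser and Cressie, 1997) and for robust estimation (Fan et al., 2021). In part (c) the data still come from the unbounded PSQR, and the same solver applies.

Assumption 2 holds for weak interactions on any bounded-degree graph. Bento and Montanari (2009) prove a weak-coupling guarantee of this kind for Ising models.

**Proposition 1.** *For each $\rho\in(0,1]$ there is $\varepsilon_0=\varepsilon_0(d,w,\rho)>0$ with the following property. If $\varepsilon\in(0,\varepsilon_0]$ is fixed and every edge has $\rho\varepsilon\le|\theta_{jk}|\le\varepsilon$, then Assumption 2 holds.*

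In the next statement, a *sample complexity* means that w.h.p. the estimator fails for every $\lambda$ below the stated order and succeeds at some $\lambda$ above it.

**Corollary 1.** *Fix $\gamma>0$ and a sufficiently small $\varepsilon>0$. Suppose that all $\theta_{jj}$ are equal and every edge has $\varepsilon/3\le|\theta_{jk}|\le\varepsilon$.*

- *If some edge has $|\theta_{jk}|\le\varepsilon/2$ and at least $p^\gamma$ edges have $\theta_{jk}\ge2\varepsilon/3$, the sample complexity is $p^{\Theta(1/\log\log p)}$.*
- *If there is an edge and all edges are negative, it is $\Theta((\log p/\log\log p)^2)$.*

## 4 An Example with Paired Event Types

Consider $p/2$ drugs, each associated with its own condition, so that the graph is a perfect matching. Let every diagonal parameter equal a fixed $\theta_0$. Give one edge weight $\theta'>0$ and all other edges a fixed weight $\theta>0$.

For a pair $(X,Y)$ joined by weight $\theta$, put

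$$
g_\theta(b):=\mathbb E[X]\,\frac{\mathbb E[Ye^{bY}]}{\mathbb E[e^{bY}]}-\mathbb E[XY].
$$

This function has a unique root $\beta>0$, which is the population slope in the Poisson regression of $X$ on $Y$.

**Theorem 4.** *Fix $\beta'\in(0,\beta)$. For every sufficiently small fixed $\theta'>0$:*

*(a) If $n\le p^{\beta'/\log\log p}$, then w.h.p. no minimizer of (1), for any $\lambda\ge0$, has the correct edge set.*

*(b) Assumption 2 holds for a fixed $\lambda$, with $\sup_p\max_{j\ne k}\bar b_{jk}<\beta$. Hence w.h.p. the estimator succeeds at this $\lambda$ if $n\ge p^{\beta/\log\log p}$.*

In particular, the threshold for $\kappa$ in Theorem 3(a) cannot be multiplied by any constant less than one.

The example also satisfies population incoherence when $\theta_0$ is negative enough that all $m_j<1/2$. At any $B$ supported on $S$, including $\Theta$, independence gives

$$
\nabla^2_{jk,S}F=m_k\nabla^2_{jj,S}F+m_j\nabla^2_{kk,S}F
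$$

for each non-edge $(j,k)$. So $\nabla^2_{jk,S}F\,(\nabla^2_{SS}F)^{-1}$ has $\ell_1$ norm $m_j+m_k<1$.

Theorem 4 does not contradict the conditional statement of Geng et al. (2018). Their Assumption 2 bounds $\exp(\theta_{jj}+\sum_{k\ne j}\theta_{jk}x_{ik})$ by a constant for all $i,j$. In our example, Lemma 4 shows that w.h.p. this quantity reaches $\exp(\theta_0+\theta\lfloor M/2\rfloor)$ in the first sample alone. What the theorem shows is that no condition satisfied by this matching can imply a polylogarithmic guarantee.

## 5 Conclusion

On the models of Corollary 1, Poisson pseudo-likelihood needs order $(\log p/\log\log p)^2$ samples when all edges inhibit. It needs $p^{\Theta(1/\log\log p)}$ when many edges excite and strengths differ. Capping the counts reduces both to $O(\log p)$.

These results are asymptotic and concern the independent-sample setting in which the original guarantee was stated. The lower bounds apply to the minimizers of (1). They do not cover thresholding after the fit, other penalties, or the temporal template model.

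## Appendix

Section A.1 records standard inequalities. Section A.2 treats the PSQR distribution, and Section A.3 treats the minimizers of (1). The remaining sections prove the stated results.

Constants $c,C>0$, including those in $O(\cdot)$, may change from line to line. They never depend on $p$, $n$ or the nodes considered. For a node set $U$, let $T_U:=\sum_{l\in U}X_l$, and let $\partial U$ be the set of its neighbors outside $U$. The letter $u$ denotes a fixed bound on set sizes. Population expectations involving $\mu_j$ or $U$ treat $B$ and $U$ as fixed, even when they were chosen from the data. We often use $M\log M=(1+o(1))\log p$.

### A.1 Concentration and Correlation Inequalities

**Lemma 1.** *For $f\ge0$ and $\tau,\nu>0$,*

$$
\mathrm P(\mathbb E_nf\le\mathbb Ef-\tau)\le e^{-n\tau^2/(2\mathbb Ef^2)},\qquad
\mathrm P(\mathbb E_nf\ge\mathbb Ef+\tau)\le e^{-n\nu\tau+n\nu^2\mathbb E[f^2e^{\nu f}]}.
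$$

These are Chernoff bounds, using $e^{-y}\le1-y+y^2/2$ and $e^y\le1+y+y^2e^y$ for $y\ge0$.

**Lemma 2** (Fortuin et al., 1971). *Suppose that a positive distribution on $\mathbb N^p$ satisfies $\mathrm P(x\vee y)\mathrm P(x\wedge y)\ge\mathrm P(x)\mathrm P(y)$ for all $x,y$. Then any two coordinatewise nondecreasing, square-integrable functions have nonnegative covariance.*

This follows from the finite-lattice statement by conditioning on growing boxes. A PSQR with only positive edges satisfies the hypothesis because $\sqrt{x_jx_k}$ is supermodular.

### A.2 Technical Lemmas

Part (a) of the next lemma is a moment bound in the spirit of Ruelle (1976).

**Lemma 3.** *Let $|U|\le u$.*

*(a) For fixed $\alpha\in(0,1)$, $\ \mathbb E\exp((1-\alpha)T_U\log T_U)\le C$.*

*(b) For $y\in\mathbb N^U$,*

$$
\mathrm P(X_U=y\mid X_{U^c})\ge e^{-C(1+\|y\|_1+T_{\partial U})}\Big/\prod_ly_l!.
$$

*Consequently, each fixed configuration on $U$ has probability bounded away from zero, and $c\le m_j,\sigma_{jj}\le C$.*

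*Proof.* The conditional probability is $e^{\Psi(y)}/(Z\prod_ly_l!)$, where $\Psi$ collects the square root terms that involve $U$. Put $A:=w(1+d)$. Since $\sqrt x\le x$ and $\sqrt{xx'}\le x+x'$ on $\mathbb N$, we have $|\Psi(y)|\le A(\|y\|_1+T_{\partial U})$. Also $\Psi(0)=0$. Therefore

$$
1\le Z\le\exp(ue^A+AT_{\partial U}),
$$

which proves (b).

Let $\phi(t):=\max_j\mathbb Ee^{tX_j}$. It is finite, because $\mathrm P(x)$ is at most a multiple of $\prod_je^{Ax_j}/x_j!$. For $t\ge2Ad$, take $U=\{j\}$ and use $Z\ge1$ and Hölder's inequality:

$$
\mathbb Ee^{tX_j}\le\exp(e^{t+A})\,\mathbb Ee^{AT_{N(j)}}\le\exp(e^{t+A})\,\phi(Ad)\le\exp(e^{t+A})\,\phi(t)^{1/2}.
$$

Thus $\phi(t)\le\exp(2e^{t+A})$. By Hölder's inequality again, $\mathbb Ee^{AT_{\partial U}}\le C$ whenever $|U|\le u$.

For $T=\|y\|_1$ we have $T^T\le e^TT!\le(eu)^T\prod_ly_l!$. Hence

$$
\mathbb E\big[T_U^{(1-\alpha)T_U}\mid X_{U^c}\big]\le e^{AT_{\partial U}}\sum_y\frac{(ue^{A+1})^{\|y\|_1}}{\prod_l(y_l!)^\alpha}\le Ce^{AT_{\partial U}}.
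$$

Averaging proves (a). The final claims follow from (a) and from averaging (b) with Jensen's inequality. ∎

**Lemma 4.** *Fix $0<\gamma'<\gamma$. Consider a family of at least $cp^\gamma$ nonempty node sets of size at most $u$, with each node in at most $C$ members. Assign to each member $U$ a pattern $y^U\in\mathbb N^U$ with $\|y^U\|_1\le\gamma'M$. Then w.h.p. the first sample $x_1$ equals the assigned pattern on two disjoint members.*

*Proof.* Greedily select a constant fraction of the members that are pairwise disjoint and joined by no edge. Their coordinates are independent given the coordinates outside their union.

By Lemma 3(a) and a union bound, w.h.p. all the outside coordinates are at most $2M$. By Lemma 3(b), each pattern then has conditional probability at least

$$
e^{-CM}(\gamma'M)^{-\gamma'M}=p^{-\gamma'+o(1)}.
$$

The number of matches therefore dominates a binomial variable whose mean tends to infinity. ∎

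**Lemma 5.** *Fix $K>0$, and let $U$, with $|U|\le u$, be determined by $x_1$. Consider all functions*

$$
f(x)=g(x)\exp\Big(a+\sum_{l\in U}b_lx_l\Big),
$$

*where $|a|\le K$, $b_l\le K$, and $g$ is a monomial of degree at most two in $x_U$. Then, in probability,*

$$
\sup_f|\mathbb E_nf-f(x_1)/n-\mathbb Ef|\to0.
$$

*Proof.* Condition on $x_1$. Parametrize $f$ by $a$ and the numbers $e^{b_l}$, which range over a bounded box. Both $f$ and its derivatives in these parameters are bounded by $Ce^{CT_U}$. This envelope has bounded second moment by Lemma 3.

Chebyshev's inequality for samples $2,\dots,n$ gives the claim on any fixed finite net. The expected error from passing to the net is at most $C$ times its mesh, which is arbitrary. ∎

For the next lemma, a subscript $0$ refers to the product distribution obtained by deleting all edges. Put

$$
a_j:=\operatorname{Cov}_0(X_j,\sqrt{X_j}),\qquad q_{jk}:=m_j\sigma_{kk}+m_k\sigma_{jj},
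$$

$$
\Gamma_{jk}:=\operatorname{Cov}(\mu_j,X_k)+\operatorname{Cov}(\mu_k,X_j)-2\sigma_{jk}.
$$

We have $q_{jk}\in[c,C]$ by Lemma 3. Also $a_j\in[c,C]$, since $a_j$ is a positive continuous function of $\theta_{jj}\in[-w,w]$. Note that $\Gamma_{jk}=\nabla_{jk}F(B)$ whenever $\mathbb E\mu_j=m_j$ and $\mathbb E\mu_k=m_k$.

**Lemma 6.** *Suppose that all edges have $|\theta_{jk}|\le\varepsilon\le1$, and fix $K$.*

*(a) If $|U|\le u$ and $|f(X_U)|\le Ke^{KT_U}$, then $\mathbb Ef=\mathbb E_0f+O(\varepsilon)$.*

*(b) For $j\ne k$, $\ \sigma_{jk}=a_ja_k\theta_{jk}+O(\varepsilon^2)$.*

*(c) Let $B$ be supported on $S$, and let $j\ne k$. Suppose that for $l\in\{j,k\}$ we have $|b_{ll}|\le K$, $|\mathbb E\mu_l-m_l|\le K\varepsilon$, and $|b_{lv}|\le K\varepsilon$ for all $v\ne l$. Then*

$$
\Gamma_{jk}=q_{jk}b_{jk}-2\sigma_{jk}+O(\varepsilon^2).
$$

*Proof.* Given $X_{U^c}$, the law of $X_U$ has density $e^V/\mathbb E_0e^V$ relative to the product law. Here $V$ is the sum of the edge terms touching $U$, and $\mathbb E_0$ integrates over $X_U$ only. We have $|V|\le d\varepsilon(T_U+T_{\partial U})$. For $t\in[0,1]$ we also have $\mathbb E_0e^{tV}\ge\mathrm P_0(X_U=0)\ge c$. Taylor expansion of $t\mapsto\mathbb E_0[fe^{tV}]/\mathbb E_0e^{tV}$ therefore gives

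$$
\mathbb E[f\mid X_{U^c}]=\mathbb E_0f+\operatorname{Cov}_0(f,V)+O(\varepsilon^2e^{CT_{\partial U}}).
$$

The covariance is $O(\varepsilon(1+T_{\partial U}))$. Averaging with Lemma 3 proves (a).

For (b), take $U=\{j,k\}$ and $f=(X_j-\mathbb E_0X_j)(X_k-\mathbb E_0X_k)$. Under the product law, terms of $V$ involving only one of $j,k$ are uncorrelated with $f$. Thus $\operatorname{Cov}_0(f,V)=a_ja_k\theta_{jk}$. By (a), $\sigma_{jk}=\mathbb Ef+O(\varepsilon^2)$, and (b) follows.

For (c), expanding the exponential gives

$$
\operatorname{Cov}(\mu_j,X_k)=e^{b_{jj}}\sum_{l\in N(j)}b_{jl}\sigma_{lk}+O(\varepsilon^2),\qquad e^{b_{jj}}=m_j+O(\varepsilon).
$$

By (b), the terms with $l\ne k$ are $O(\varepsilon^2)$. Add the same expansion with $j$ and $k$ exchanged. ∎

### A.3 Auxiliary Results

For $j\ne k$, write

$$
G_{jk}:=\nabla_{jk}F_n(B)=\mathbb E_n[\mu_jX_k+\mu_kX_j-2X_jX_k].
$$

Every minimizer of (1) satisfies

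$$
\mathbb E_n\mu_j=\mathbb E_nX_j,\qquad |G_{jk}|\le\lambda,\qquad G_{jk}=-\lambda\operatorname{sign}b_{jk}\ \text{ if }b_{jk}\ne0.\tag{2}
$$

Since $\mu_kX_j\ge0$, it also satisfies

$$
\mathbb E_n[\mu_jX_k]\le\lambda+2\mathbb E_n[X_jX_k]\qquad\text{for all }j\ne k.\tag{3}
$$

**Lemma 7.** *There is $\Lambda=\Lambda(d,w)$ such that, if the graph has an edge, w.h.p. every $\lambda$ with a sign-correct minimizer is at most $\Lambda$. For a perfect matching, the same holds for minimizers with the correct edge set.*

*Proof.* Fix an edge $(j,k)$, positive if one exists. In both settings, either $b_{jk}>0$, or $b_{jk}<0$ and rows $j,k$ have no positive off-diagonal entry.

In the first case, (2) gives $\lambda\le2\mathbb E_n[X_jX_k]$. In the second,

$$
\mu_j\le e^{b_{jj}}\le\frac{\mathbb E_nX_j}{\mathbb E_n\mathbf 1\{X_{N(j)}=0\}},
$$

likewise for $k$, and $\lambda\le\mathbb E_n[\mu_jX_k+\mu_kX_j]$. By Lemma 3 and Chebyshev's inequality, w.h.p. both bounds on $\lambda$ are at most a constant. ∎

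Call $(\lambda,B)$ a *candidate* if $\lambda\le\Lambda$ and $B$ is a minimizer of (1) supported on $S$. By Lemma 7, our lower bounds need only consider candidates. All $o(1)$ terms below are in probability and uniform over candidates.

**Lemma 8.** *Fix $K\ge0$. Let $j$ be a node determined by $x_1$ such that, w.h.p., $x_{1j}\le M$ and $x_{1j}x_{1l}\le Kn$ for all $l\in N(j)$. Then w.h.p. every candidate has $|b_{jj}|\le C$ and $b_{jl}\le C$ for $l\in N(j)$, where $C=C(d,w,K)$.*

*Proof.* Since $M/n\to0$, equations (2) and (3) and Lemma 5 give

$$
c\le\mathbb E_n\mu_j\le C,\qquad\mathbb E_n[\mu_jT_{N(j)}]\le C.
$$

For a large constant $t\ge1$, it follows that $\mathbb E_n[\mu_j\mathbf 1\{T_{N(j)}\le t\}]\ge c/2$. So some $y\in\mathbb N^{N(j)}$ with $\|y\|_1\le t$ has $\mu_j(y)\ge c/2$.

By Lemma 3 and Chebyshev's inequality for samples $2,\dots,n$, w.h.p. every configuration on $N(j)$ of norm at most $2t$ has empirical frequency bounded away from zero. Hence $\mu_j\le C$ at all these configurations. The lemma now follows from

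$$
e^{b_{jj}}=\mu_j(0)=\frac{\mu_j(y)^2}{\mu_j(2y)},\qquad e^{b_{jl}}=\frac{\mu_j(e_l)}{\mu_j(0)},
$$

where $e_l$ is the $l$th unit vector. ∎

The next lemma is the main step. Call a node $j$ *interior* to $U$ if $\{j\}\cup N(j)\subseteq U$. Define the contribution of the first sample to $G_{jk}$ as

$$
W_{jk}:=\frac{\mu_j(x_1)x_{1k}+\mu_k(x_1)x_{1j}-2x_{1j}x_{1k}}{n}.
$$

**Lemma 9.** *Fix $c_0>0$ and $s\in(0,1)$, and suppose that $n\ge c_0M^2$. Let $U$, with $|U|\le u$, be determined by $x_1$, and suppose that w.h.p. $x_{1l}\le sM$ for all $l\in U$. Then w.h.p., for every candidate and every interior $j$,*

$$
|b_{jj}|\le C,\qquad b_{jl}\le C\ \ (l\ne j),\qquad\mu_j(x_1)\le Cn/M,\qquad\mathbb E\mu_j=m_j+o(1).\tag{4}
$$

*Moreover, for interior $j\ne k$,*

$$
G_{jk}=\Gamma_{jk}+W_{jk}+o(1),\qquad|W_{jk}|\le Cs.\tag{5}
$$

*The constant $C$ does not depend on $s$.*

*Proof.* Lemma 8 with $K=1/c_0$ bounds the coefficients.

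By Lemma 4 applied to singletons, w.h.p. two nodes have count $\lfloor M/2\rfloor$ in the first sample. Choose one of them, $v\ne j$. Lemma 5 gives $\mathbb E_n[X_jX_v]\le M^2/n+C\le C$. Hence (3) gives

$$
\frac{\mu_j(x_1)\lfloor M/2\rfloor}{n}\le\mathbb E_n[\mu_jX_v]\le C.
$$

Thus $\mu_j(x_1)\le Cn/M$, and $|W_{jk}|\le2Cs+2s^2/c_0$.

Since $\mu_j(x_1)/n\to0$, Lemma 5 and the first equation of (2) give $\mathbb E\mu_j=m_j+o(1)$. Applying Lemma 5 to the three terms of $G_{jk}$ now gives (5). ∎

For the guarantees we use the primal-dual witness method (Wainwright, 2009), with a fixed-point step as in Ravikumar et al. (2011) and Geng et al. (2018). Let $\mathcal B_r$ be the set of symmetric matrices supported on $S$ and entrywise within $r$ of $\bar B$. We identify matrices supported on $S$ with vectors indexed by $S$.

**Lemma 10.** *Under Assumption 2, for every small enough constant $r>0$ there is a constant $\tau>0$ with the following property. Let $\tilde F$ be smooth and convex, with $\sup_{\mathcal B_r}\|\nabla\tilde F-\nabla F\|_\infty\le\tau$. Then (1), with $\tilde F$ in place of $F_n$, has a minimizer, and all its minimizers are sign-correct.*

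*Proof.* On $\mathcal B_1$, each coordinate of $\nabla F$ depends on at most $2d+2$ entries of $B$. Its first and second derivatives are bounded by Lemma 3. Take $r<\min(\eta,1)$ and define

$$
\Phi(\Delta):=\Delta-H^{-1}\big[\nabla_S\tilde F(\bar B+\Delta)-\nabla_SF(\bar B)\big].
$$

For $\|\Delta\|_\infty\le r$, Taylor expansion gives $\|\Phi(\Delta)\|_\infty\le L(\tau+Cr^2)$. This is at most $r/2$ if $r$, and then $\tau$, are small enough.

Brouwer's theorem gives a fixed point, and hence a sign-correct $\tilde B\in\mathcal B_{r/2}$ with $\nabla_S\tilde F(\tilde B)=\nabla_SF(\bar B)$. On non-edges,

$$
|\nabla_{jk}\tilde F(\tilde B)|\le\lambda-\eta+Cr+\tau<\lambda.
$$

So $\tilde B$ satisfies the optimality conditions and is a minimizer.

By convexity, the objective at any $B$ exceeds its value at $\tilde B$ by at least

$$
\sum_{\text{non-edges}}\big(\lambda-|\nabla_{jk}\tilde F(\tilde B)|\big)|b_{jk}|.
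$$

Every minimizer is therefore supported on $S$. A minimizer in $\mathcal B_r$ is sign-correct, so it gives a fixed point of $\Phi$ and lies in $\mathcal B_{r/2}$. The set of minimizers is convex, so none lies outside $\mathcal B_r$. ∎

### A.4 Proofs of the Lower Bounds

**Proof of Theorem 2.** Let $h:=\lfloor M/2\rfloor$. Apply Lemma 4 to the sets $\{j\}\cup N(j)$, with the pattern that is $h$ at $j$ and zero on $N(j)$. W.h.p. we obtain $j\ne k$ such that $x_{1j}=x_{1k}=h$ and $x_1$ vanishes on $N(j)\cup N(k)$.

Lemma 8 applies to both nodes with $K=0$. For every candidate, Lemma 5 then gives

$$
\mathbb E_n[\mu_jX_k]=\mathbb E[\mu_jX_k]+e^{b_{jj}}h/n+o(1)\le C,
$$

and likewise with $j$ and $k$ exchanged. Since $G_{jk}\ge-\lambda\ge-\Lambda$,

$$
2h^2/n\le2\mathbb E_n[X_jX_k]\le\Lambda+2C.
$$

The right side depends only on $d$ and $w$. So if $c_0$ is small and $n\le c_0M^2$, w.h.p. there is no candidate. Lemma 7 completes the proof. ∎

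**Proof of Theorem 1.** By Theorem 2, and by passing to subsequences, we may assume that $n\ge c_0M^2$. We choose a small constant $s$ below and take $s^2$ as the constant in the theorem. Thus $\log n\le s^2M$. Put $h:=\lfloor sM\rfloor$.

Call the edges counted in the hypothesis *strong*. For an edge $e$, let $U_e$ consist of the nodes within distance two of an endpoint. Then $|U_e|\le u:=2(1+d+d^2)$, and each node belongs to boundedly many of these sets. The endpoints of $e$ and all their neighbors are interior to $U_e$.

Require $us<\gamma$. In each case below we prescribe patterns with entries in $\{0,h\}$. By Lemma 4, w.h.p. $x_1$ has the prescribed pattern on $U_e$ for some strong edge $e=(j,k)$. Also fix, independently of the data, an edge $e'$ with $|\sigma_{e'}|=\sigma_{\min}$. W.h.p. $x_1\le sM$ on $U_{e'}$.

Suppose that $B$ is a sign-correct minimizer for some $\lambda$. By Lemma 7, $(\lambda,B)$ is a candidate, and Lemma 9 applies to both $U_e$ and $U_{e'}$. By (2) and (5), every edge $(l,v)$ with both endpoints interior to one of these sets satisfies

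$$
\Gamma_{lv}+\lambda z_{lv}=O(s).\tag{6}
$$

*Case (i).* Prescribe the value $h$ throughout $U_e$.

All functions $\mu_l$ are nondecreasing, so Lemma 2 gives $\Gamma_{e'}\ge-2\sigma_{\min}$. By (6),

$$
\lambda\le2\sigma_{\min}+Cs.
$$

At the strong edge, (4) gives, for large $p$,

$$
b_{jj}+h\sum_{l\in N(j)}b_{jl}=\log\mu_j(x_1)\le\log n\le s^2M.
$$

The coefficients $b_{jl}$ are positive, and this shows that their sum is at most $2s$. Consequently $|\mu_j-e^{b_{jj}}|\le Cs\,e^{CT_{N(j)}}$, and Lemma 3 gives $\operatorname{Cov}(\mu_j,X_k)=O(s)$. The same holds with $j$ and $k$ exchanged. By (6),

$$
\lambda\ge2\sigma_{jk}-Cs\ge2\sigma_{\min}+2\delta-Cs.
$$

The two bounds on $\lambda$ are incompatible when $Cs<\delta$.

*Case (ii).* Covariances are bounded, so $C_0\varepsilon^2\le\delta\le C$. By enlarging $C_0$, we may therefore assume that $\varepsilon$ is below any required constant depending on $d,w$. Require $s\le\varepsilon^2$. Prescribe the value $h$ at $k$ and zero on the rest of $U_e$. Then (4) gives $b_{jj}+hb_{jk}\le s^2M$, so

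$$
0<b_{jk}\le2s\le2\varepsilon^2.\tag{7}
$$

We next show that all nearby coefficients are small. Define

$$
\psi_v(b):=\frac{\mathbb E_0[X_ve^{bX_v}]}{\mathbb E_0e^{bX_v}}-\mathbb E_0X_v.
$$

This function is increasing, vanishes at zero, and is bounded for $b\le C$. Its derivative is a variance, and by compactness it is at least $c$ on $[-1,1]$.

For an edge $(l,v)$ as in (6), Lemma 6(a), the bounds (4), and independence under $\mathrm P_0$ give

$$
\operatorname{Cov}(\mu_l,X_v)=\mathbb E_0[\mu_l]\,\psi_v(b_{lv})+O(\varepsilon)=m_l\psi_v(b_{lv})+O(\varepsilon).
$$

Multiply (6) by $z_{lv}=\operatorname{sign}b_{lv}$ and use $\sigma_{lv}=O(\varepsilon)$. This yields

$$
c\min(|b_{lv}|,1)+\lambda\le C\varepsilon.
$$

Since $\varepsilon$ is small, $|b_{lv}|\le C\varepsilon$. This covers every edge incident to an endpoint of $e$ or $e'$.

Lemma 6(c) therefore applies at both edges, and (6) becomes

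$$
q_fb_f-2\sigma_f+\lambda z_f=O(\varepsilon^2),\qquad f\in\{e,e'\}.
$$

At $e'$, multiplying by $z_{e'}$ gives $\lambda\le2\sigma_{\min}+C\varepsilon^2$. At $e$, (7) gives $\lambda\ge2\sigma_{\min}+2\delta-C\varepsilon^2$. Here $C$ depends only on $d$ and $w$, so the two bounds are incompatible when $C_0>C$. ∎

### A.5 Proofs of the Guarantees

**Proof of Theorem 3.** We verify the hypothesis of Lemma 10. Each coordinate of $\nabla F_n-\nabla F$ is a sum of at most four terms $\pm(\mathbb E_n-\mathbb E)f$, with

$$
f\in\{X_j,\ X_jX_k,\ \mu_j,\ \mu_jX_k\}.
$$

On $\mathcal B_r$, each $f$ is nonnegative and nondecreasing in the at most $d+1$ entries of row $j$. Its expectation is Lipschitz in those entries, and $\mathbb Ef^2\le C$. Round the entries up and down to a fine grid of constant size. It then suffices to prove

$$
|\mathbb E_nf-\mathbb Ef|\le\tau':=\tau/8
$$

for $O(p^2)$ fixed functions.

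In cases (a) and (b), $n/\log p\to\infty$, so Lemma 1 and a union bound control the lower deviations. For the upper deviations, we find a set $\mathcal A\subseteq\mathbb N^p$ that w.h.p. contains all the samples, and a number $\nu\to0$, such that $\bar f:=f\mathbf 1_{\mathcal A}$ satisfies

$$
\mathbb E[\bar f^2e^{\nu\bar f}]\le C,\qquad n\nu\tau'\ge6\log p.\tag{8}
$$

Lemma 1 then gives $\mathrm P(\mathbb E_n\bar f\ge\mathbb Ef+\tau')\le p^{-3}$ for large $p$, which is enough.

*(a)* Choose $r$, $\alpha>0$ and $\kappa_1>0$ so that all off-diagonal entries on $\mathcal B_r$ are at most $\kappa_1$, and $(1+\alpha)\kappa_1<\kappa$. Put

$$
t:=(1+\alpha)\frac{\log(np)}{\log\log p}.
$$

Let $\mathcal A$ be the set where all $X_j$ and all $T_{N(j)}$ are at most $t$. We have $t\log t\ge(1+\alpha-o(1))\log(np)$. By Lemma 3(a) and a union bound over $2np$ variables, w.h.p. $\mathcal A$ contains all the samples.

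On $\mathcal A$ we have $f\le Ct^2e^{\kappa_1t}=:1/\nu$, which gives the first part of (8). Since $M\le\kappa^{-1}\log n$,

$$
t\le(1+\alpha)(\kappa^{-1}+o(1))\log n.
$$

Hence $n\nu\ge n^c$, which grows faster than $\log p$. This proves (8).

*(b)* By (a), we may assume that $n\le p$. Put $t:=4M$, and let $\mathcal A$ be the set where every sum of two distinct coordinates is at most $t$. By Lemma 3(a) and a union bound over at most $p^3$ variables, w.h.p. $\mathcal A$ contains all the samples.

On $\mathcal B_r$ all off-diagonal entries are nonpositive. Thus $\mu_j\le C$, and $f\le C(1+T^2)$ with $T=X_j+X_k$. Take $\nu:=c(\log t)/t$ for a small $c$. Because $(\log T)/T$ decreases for $T\ge3$,

$$
\nu\bar f\le C+\tfrac14T\log T.
$$

Lemma 3(a) gives the first part of (8). The number $\nu$ has order $(\log p)/M^2$, so the second part holds for $n\ge CM^2$.

*(c)* Let $U=N(j)\cup\{j,k\}$. Both $f(X)$ and its capped version $f(X\wedge R)$ are at most $Ce^{CT_U}$, and they agree when $T_U\le R$. By Lemma 3, a large constant $R$ makes their expectations differ by at most $\tau'/2$.

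The capped functions are bounded by a constant. For $n\ge C\log p$, Hoeffding's inequality shows that w.h.p. all $O(p^2)$ empirical means are within $\tau'/2$ of their expectations. Apply Lemma 10 to the capped loss. ∎

**Proof of Proposition 1.** Let $B^0$ be diagonal with entries $\log m_j$. Then $\nabla_{jj}F(B^0)=0$ and $\nabla_{jk}F(B^0)=-2\sigma_{jk}$. The quadratic form of $\nabla^2_{SS}F(B^0)$ is

$$
\sum_jm_j\Big(\Delta_{jj}+\sum_{k\in N(j)}m_k\Delta_{jk}\Big)^2+\sum_{\text{edges}}q_{jk}\Delta_{jk}^2+\sum_jm_j\sum_{\substack{k,l\in N(j)\\k\ne l}}\sigma_{kl}\Delta_{jk}\Delta_{jl}.
$$

Let $J$ be the linear map that replaces $\Delta_{jj}$ by $\Delta_{jj}+\sum_{k\in N(j)}m_k\Delta_{jk}$ and keeps the edge coordinates. Let $D$ be diagonal with entries $m_j$ and $q_{jk}$, and put $Q:=J^\top DJ$.

By Lemma 6(b), the Hessian equals $Q+O(\varepsilon)$ in the norm $\|\cdot\|_\infty$. The matrix $J^{-1}$ has bounded absolute row and column sums, so $\|Q^{-1}\|_\infty\le C$.

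Set $\lambda:=\rho\varepsilon\min_ja_j^2$. Let $y$ have diagonal coordinates zero and edge coordinates $y_{jk}:=2\sigma_{jk}-\lambda z_{jk}=O(\varepsilon)$. The stationarity equations on $S$ for $B^0+\Delta$, with signs $z$, take the form

$$
Q\Delta=y+\xi(\Delta),\qquad\|\xi(\Delta)\|_\infty\le C(\varepsilon\|\Delta\|_\infty+\|\Delta\|_\infty^2)
$$

for $\|\Delta\|_\infty\le1$, with $\xi$ continuous. For small $\varepsilon$, Brouwer's theorem gives a solution with $\|\Delta\|_\infty\le C\varepsilon$. Hence $\Delta=Q^{-1}y+O(\varepsilon^2)$.

Put $\bar B:=B^0+\Delta$. Since $J^\top y=y$ and $J^{-1}$ keeps the edge coordinates, $(Q^{-1}y)_{jk}=y_{jk}/q_{jk}$. By Lemma 6(b), every edge satisfies

$$
z_{jk}\bar b_{jk}\ge\lambda/q_{jk}-C\varepsilon^2\ge c\rho\varepsilon.
$$

The diagonal equations say that $\mathbb E\mu_j=m_j$. So on non-edges, Lemma 6(b) and (c) give $|\nabla_{jk}F(\bar B)|\le C\varepsilon^2\le\lambda/2$. Thus $\bar B$ is a population minimizer with the required margins. Finally, $H=Q+O(\varepsilon)$, so $\|H^{-1}\|_\infty\le C$. ∎

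**Proof of Corollary 1.** The upper bounds follow from Proposition 1 and Theorem 3. The second lower bound is Theorem 2.

For the first, all $a_j$ equal one number $a\ge c$. By Lemma 6(b), the $p^\gamma$ specified edges have

$$
\sigma_{jk}-\sigma_{\min}\ge a^2\varepsilon/6-C\varepsilon^2\ge C_0\varepsilon^2
$$

for small $\varepsilon$. Theorem 1(ii) applies with $\delta=C_0\varepsilon^2$. ∎

### A.6 Proof of Theorem 4

Let $\sigma$ and $\sigma'$ be the covariances on edges of weight $\theta$ and $\theta'$. Both are positive, because $\mathbb E[X\mid Y=y]$ strictly increases in $y$.

The function $g_\theta$ is strictly increasing, tends to infinity, and has $g_\theta(0)=-\sigma$. This gives the unique root $\beta>0$. As $\theta'\to0$, dominated convergence gives $\sigma'\to0$, and $g_{\theta'}(b)\to g_0(b)>0$ for every $b>0$. So we may assume that $\sigma'<\sigma$ and that the root of $g_{\theta'}$ is below $\beta$.

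Suppose that $B$ is supported on $S$. Independence between the pairs gives $\Gamma_{jk}=0$ on non-edges. If $\mathbb E\mu_l=m_l$ at both endpoints of an edge, then

$$
\Gamma_{jk}=2g_{\theta_{jk}}(b_{jk}).\tag{9}
$$

Under (4), the same identity holds up to $o(1)$.

*Part (b).* Take $\lambda=\sigma'$. On each edge solve $2g_{\theta_{jk}}(\bar b_{jk})=-\lambda$, and choose the diagonal so that $\mathbb E\mu_j=m_j$. By (9), $\bar B$ is a population minimizer, and its gradient vanishes on non-edges. Its edge entries take at most two values, both in $(0,\beta)$ and independent of $p$.

The matrix $H$ is block diagonal, with two types of $3\times3$ block. Each block has the positive definite quadratic form

$$
\mathbb E\big[\mu_j(\Delta_{jj}+\Delta_{jk}X_k)^2+\mu_k(\Delta_{kk}+\Delta_{jk}X_j)^2\big].
$$

So Assumption 2 holds, and Theorem 3(a) applies with $\kappa=\beta$.

*Part (a).* By Lemma 7, it suffices to exclude candidates with the correct edge set. The proof of Theorem 2 does so for $n\le c_0M^2$. Assume therefore that $n\ge c_0M^2$, and let $(\lambda,B)$ be such a candidate.

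First apply Lemma 9 to the weak edge, with its parameter $s$ small enough in terms of $\sigma'$. By (2), (5) and (9), the coefficient $b\ne0$ of this edge satisfies

$$
|2g_{\theta'}(b)+\lambda\operatorname{sign}b|\le\sigma'.
$$

If $b<0$, the expression inside the absolute value is below $-2\sigma'$, which is impossible. So $b>0$, and $g_{\theta'}(b)>-\sigma'$ gives

$$
\lambda\le3\sigma'.\tag{10}
$$

For a second application, fix $s\in(\beta'/\beta,1)$ and $\beta''\in(\beta'/s,\beta)$, independently of $\theta'$. Put $h:=\lfloor sM\rfloor$. By Lemma 4 with $\gamma=1$, w.h.p. there are two edges $(j,k)$ and $(l,v)$ of weight $\theta$ with

$$
x_{1j}=x_{1l}=0,\qquad x_{1k}=x_{1v}=h.
$$

Apply Lemma 9 to these four nodes. By (4), $b_{jj}+hb_{jk}\le\log n\le\beta'M$. Hence $b_{jk}\le\beta''$ for large $p$.

The first sample contributes equally to the edge $(j,k)$ and the non-edge $(j,v)$, since $W_{jk}=W_{jv}=\mu_j(x_1)h/n$. Subtracting the two instances of (5) gives

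$$
2\lambda\ge G_{jv}-G_{jk}=-2g_\theta(b_{jk})+o(1)\ge2|g_\theta(\beta'')|+o(1).
$$

This contradicts (10) once $\theta'$ is small enough that $3\sigma'<|g_\theta(\beta'')|$. ∎
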